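# A Scaling Law for In-Context Learning in Deep Causal Transformers with Fully Unstructured Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Theories of in-context learning (ICL) usually store each input vector in one token. A layer can then perform a gradient step, and the error decays exponentially with depth. In text, however, one example occupies many tokens. We show that this changes the rate. We study linear regression in dimension $d$ with $\Theta(d)$ examples and $s$ coordinates per token. The learner is a softmax transformer with $L$ layers, embedding dimension $p$, and arbitrary positional encoding and tokenwise maps.

(1) With a look-ahead mask, the optimal excess risk of transformers that respond stably to each example is $s/(Lp^2)$, up to logarithmic factors, from logarithmic depth until $Lp^2\approx sd$. (2) Without the mask, $p=O(s)$ already gives $e^{-\Omega(L)}$. (3) For fixed head dimension and moderate logits and weights, a polynomial lower bound holds without stability. (4) One gradient step takes three masked layers, but computing two steps exactly requires $Lp^2=\Omega(sd)$, whatever the real weights. The main tool bounds how much the context can affect the Hessian of the prediction, independently of the context length.

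## 1 Introduction

Large language models can solve a new task from examples in the prompt. A leading explanation is that their layers run an optimization algorithm on those examples. For linear regression, this has been established by construction for the formats

$$
E_1=\begin{bmatrix}x_1&\cdots&x_D&x_q\\y_1&\cdots&y_D&0\end{bmatrix},\qquad
E_2=\begin{bmatrix}x_1&0&\cdots&x_D&0&x_q\\0&y_1&\cdots&0&y_D&0\end{bmatrix}.
$$

Xing et al. (2024) point out that $E_1$ is unrealistic, since a sentence fills several columns. They take $E_2$ as a first step toward unstructured data, and explain how a second layer, the attention mask, positional encoding (PE) and a large embedding dimension help match $x_i$ with $y_i$. This suggests that missing structure costs a little preprocessing. Two issues remain.

**Splitting the inputs.** In $E_2$, all of $x_i$ still sits in one token. We cut it into pieces $x_i^{(1)},\dots,x_i^{(d/s)}\in\mathbb R^s$ and use

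$$
E_3=\begin{bmatrix}x_1^{(1)}&\cdots&x_1^{(d/s)}&y_1e_1&\cdots&x_D^{(d/s)}&y_De_1&x_q^{(1)}&\cdots&x_q^{(d/s)}\end{bmatrix}.
$$

The case $s=d$ is essentially $E_2$. For $s=1$, each number is a token.

**Limits at every depth.** A construction does not tell us what risk is optimal at a given size. If attention is linear or ignores content, earlier tokens act on a later one through a small state, whose size can be counted. Softmax attention has no such state. Every token can search the whole context adaptively in every layer.

Our contributions are the following.

- With the mask, stable transformers have excess risk $\tilde\Omega(s/(Lp^2))$ over the Bayes predictor. This holds even at depths polynomial in $d$. We also prove lower bounds that need no stability. (Sections 4.2 and 4.3)
- For quadratic tasks, the same obstruction prevents learning altogether, however many examples are given. (Section 4.4)
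- The rate $s/(Lp^2)$ is attained up to logarithmic factors. Depth and width therefore matter through $Lp^2$, the order of the number of weights in a standard transformer. Without the mask, the decay in $L$ is exponential. (Section 5)

The obstruction disappears at $Lp^2\approx sd$. A model with $p\ge d$ is already past this point, which is why the usual analyses of $E_1$ and $E_2$ do not encounter it.

## 2 Related Works

**Theoretical studies of ICL.** Following Garg et al. (2022), transformers were shown to implement gradient descent (Akyürek et al., 2022; von Oswald et al., 2023; Bai et al., 2023) and Newton's method (Fu et al., 2023), using $p\ge d$. For linear attention, Gatmiry et al. (2024) bound the necessary depth in terms of the condition number, and Ding et al. (2023) show that the gradient descent construction becomes suboptimal under a causal mask. Power laws in depth are derived for particular attention models by Bordelon et al. (2025) and Peng et al. (2026). Here the data are isotropic, and the power law is the optimum over a class of softmax networks.

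**Lower bounds for transformers.** Sanford et al. (2024) use communication complexity for one layer. Chen et al. (2024) treat finite-precision decoders on a composition task, up to depth doubly logarithmic in the prompt length, and separate them from encoders. We share their view of the final tokens as a bottleneck. Kozachinskiy et al. (2026) handle several layers with real arithmetic for recurrent and linear-attention models. Their method needs a small state and does not cover softmax attention.

**Techniques.** Counting derivatives goes back to Hilbert's argument about superpositions of analytic functions, and Abelson (1980) used Hessians to bound communication. Bubeck and Sellke (2021) derive size lower bounds from smoothness and concentration. Our stability condition is a differential analogue of that of Bousquet and Elisseeff (2002). We also use polynomial approximation of attention (Alman and Song, 2023), coverings of polynomial images (compare Zhang and Kileel, 2023), and linearization of softmax with two heads (von Oswald et al., 2023).

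## 3 Notations and Architecture

**Data.** Let $x_1,\dots,x_D,x_q\sim N(0,I_d)$, $\theta\sim N(0,I_d/d)$ and $\varepsilon_i\sim N(0,1)$ be independent, and let $y_i=x_i^\top\theta+\sigma\varepsilon_i$. We take $D=\lfloor\alpha d\rfloor$ for fixed $\alpha>0$ and $\sigma\ge0$. In the noiseless case we require $\alpha<1$. Positive constants $c,C$ depend only on $(\alpha,\sigma)$ and may change between occurrences. Throughout, $d$ is sufficiently large and $s$ divides $d$.

Let $\hat\theta_n$ be the posterior mean given the first $n$ examples. If $X$ has these inputs as rows and $y$ lists their labels, then

$$
\hat\theta_n=X^\top A^{-1}y/d,\qquad A=XX^\top/d+\sigma^2I. \tag{1}
$$

The Bayes predictor $f^*=x_q^\top\hat\theta_D$ is ridge regression, or minimum-norm least squares if $\sigma=0$. The excess risk of $f$ is

$$
\mathcal E(f)=\mathbb E(f-y_q)^2-\mathbb E(f^*-y_q)^2=\mathbb E(f-f^*)^2 .
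$$

**Transformer architecture.** Let $z_1,\dots,z_T$ be the columns of $E_3$, and let $p\ge s$. The initial states are $h_t^0=F_{0,t}(z_t)\in\mathbb R^p$. Each layer has at most $p/\nu$ heads of dimension $\nu$. In layer $\ell$, a map $G_{\ell,t}$ computes vectors $q_t,k_t,v_t\in\mathbb R^\nu$ for each head from $h_t^{\ell-1}$. The head returns

$$
o_t=\frac{\sum_{u\le t}\exp(b_{tu}+q_t^\top k_u)\,v_u}{\sum_{u\le t}\exp(b_{tu}+q_t^\top k_u)} .
$$

Each head has its own fixed biases $b_{tu}\in[-\infty,\infty)$, with at least one finite bias in each sum. A map $F_{\ell,t}$ then computes $h_t^\ell\in\mathbb R^p$ from $h_t^{\ell-1}$ and the head outputs. The prediction $f$ is the first coordinate of $h_T^L$.

We call this transformer *causal*. Removing the mask means summing over all $u$. The *tokenwise maps* $F_{\ell,t},G_{\ell,t}$ are arbitrary and may depend on position. This covers residual connections, normalization, MLPs of any size, and trainable, rotary or relative PE.

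**Regularity.** A transformer has *scale* $R\ge\log d$ if its tokenwise maps are $e^R$-Lipschitz and always produce $\|q_t\|^2,\|k_t\|^2\le R$ and $\|v_t\|_\infty\le e^R$. It is *smooth of scale $R$* if these maps are also $C^2$ with second partial derivatives bounded by $e^R$. A GPT-2 architecture with polynomially bounded size and weights is smooth of scale $d^{O(1)}$.

The gradient $\nabla_{x_q}f$ is the regression vector that the model implicitly uses. Its response to the $i$th input, with the labels held fixed, is

$$
H_i=\frac{\partial^2f}{\partial x_q\,\partial x_i^\top}\in\mathbb R^{d\times d}.
$$

For $\Lambda\ge1$, we call $f$ *$\Lambda$-stable* if $\mathbb E\|H_i\|_F^2\le\Lambda^2/d$ for every $i$. This is an average condition on the final prediction only. The Bayes predictor and the usual iteration for computing it are $C$-stable (Appendices B.4 and C.1).

## 4 Deep Transformer + Attention Mask

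### 4.1 Intuition: What the Last Tokens Can Extract

To use example $i$ optimally, the model must evaluate $x_q^\top\Sigma x_i$, where $\Sigma$ is the posterior covariance given the earlier examples. This matrix has order $d^2$ degrees of freedom. Under the mask, the earlier tokens see neither $x_i$ nor $x_q$, so the evaluation must happen in the later ones.

A later token may query a very complicated function of the context. However, that function has only $O(p)$ inputs and outputs, so it contributes only $O(p^2)$ numbers to the Hessian of a scalar prediction.

**Proposition 1 (Capacity of the last tokens).** *Fix a causal transformer with $C^2$ tokenwise maps, on prompts of any fixed length. Let $H$ be a fixed $d\times d$ submatrix of the Hessian of $f$ with respect to the last $S$ tokens.*

*(a) There are $N\le CSLp^2$ and a real-analytic map $\Phi:\mathbb R^N\to\mathbb R^{d\times d}$ whose image contains $H$ for every prompt.*

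*(b) Suppose the transformer is smooth of scale $R$ and $S,L,p\le d^3$. There is a finite set $\mathcal U$ of matrices of unit Frobenius norm such that, for every prompt,*

$$
\min_{U\in\mathcal U}\big\|H-\|H\|_FU\big\|_F\le\frac{3+\|H\|_F}{d},\qquad \log|\mathcal U|\le CSLp^2\log(dR).
$$

The proof is in Appendix A. Derivatives may grow exponentially through the layers, yet the bound on $\log|\mathcal U|$ is linear in $L$. This is what makes the resulting rate sharp.

### 4.2 Why Depth Does Not Give Exponential Convergence

**Theorem 1 (Power-law lower bound).** *Let $f$ be a $\Lambda$-stable causal transformer that is smooth of scale $R$. If $\Lambda^2Lp^2\log(dR)\le c\,sd$, then*

$$
\mathcal E(f)\ \ge\ \frac{c\,s}{\Lambda^2Lp^2\log(dR)} .
$$

The proof is in Appendix B.2. The last $m$ examples occupy about $md/s$ tokens. If $(md/s)Lp^2\ll d^2$, Proposition 1 leaves too few directions for their Hessians to follow the random eigenspaces of $\Sigma$. Each of these examples then adds order $1/d$ to the excess risk.

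**Remark 1.** Some regularity is necessary for a risk bound in this model. Partition the token space into $K$ grid cells, and approximate $f^*$ in $L^2$ by a function of the cell indices. Embed token $t$ as $K^t$ times its index. One uniform attention layer then determines all indices, and a bounded smooth readout returns the approximation. Smoothing near the cell boundaries costs arbitrarily little. Thus one layer attains arbitrarily small excess risk if both $R$ and $\Lambda$ are unrestricted.

### 4.3 Lower Bounds without Stability

For small heads, a bound on the scale alone forces a power law. The next theorem needs no differentiability, so it includes ReLU networks.

**Theorem 2 (Fixed head dimension).** *Let $f$ be a causal transformer of scale $R$ and head dimension $\nu$. Put $Q=p(CLR)^{\nu+3}$. If $Q\le c\,sd$, then $\mathcal E(f)\ge c\,s/Q$.*

For exact implementations, neither scale nor stability is needed.

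**Theorem 3 (The second gradient step is expensive).** *Consider a causal transformer whose tokenwise maps are $C^2$ or are ReLU networks. Suppose that on a nonempty open set of $(X,y,x_q)$ it equals one of the following:*

- *the Bayes predictor $f^*$;*
- *the prediction after two gradient steps on $\frac12\|y-Xw\|^2$ from $w=0$, with a fixed step size $\eta\ne0$.*

*Then $Lp^2\ge c\,sd$. In contrast, one gradient step is computed exactly with $L=3$ and $p=O(s)$.*

The proofs are in Appendices B.3 and B.4. With scalar tokens and constant width, the second step raises the required depth from three to $\Omega(d)$.

### 4.4 More Examples Do Not Help for Quadratic Tasks

For linear tasks, the obstruction affects the most recent examples. For quadratic tasks, it affects the query itself.

**Theorem 4 (Failure at every context length).** *Replace the labels by $y=(x^\top Wx-\operatorname{tr}W)/d$, where $W$ has independent $N(0,1)$ entries and is shared within a prompt. Let $D$ be arbitrary. If $f$ is causal, smooth of scale $R$, and $\mathbb E\|\nabla_{x_q}^2f\|_F^2\le\Lambda^2$ with $\Lambda\ge 1$, then*

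$$
\mathbb E(f-y_q)^2\ \ge\ 1-C\Lambda\sqrt{\frac{Lp^2\log(dR)}{sd}} .
$$

The proof is in Appendix B.5. The target itself satisfies the derivative condition with $\Lambda^2=2+2/d$, and predicting zero has risk $1+1/d$.

## 5 Attaining the Rates

### 5.1 Why the Power Law Is Attained

**Theorem 5 (Matching upper bound).** *Suppose $p\ge Cs$, $L\ge C\log p$ and $Lp^2\le sd$. There is a $C$-stable causal transformer, smooth of scale $CL^2\log d$, with*

$$
\mathcal E(f)\ \le\ C\,\frac{s}{Lp^2}\,\log^2\frac{Lp^2}{s}.
$$

*It has two heads per layer, and each bias is an inner product of three-dimensional position vectors.*

The proof is in Appendix C.3. The model discards the last few examples and uses their tokens as workspace to fit the others. Each workspace token applies a block of $X$ with order $p^2$ entries in a constant number of layers.

Combining Theorems 1 and 5 gives the scaling law. Fix a sufficiently large constant $\Lambda$. If $p\ge Cs$, $L\ge C\log p$ and $Lp^2\log d\le c\,sd$, then

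$$
\frac{c}{\log d}\cdot\frac{s}{Lp^2}\ \le\ \inf_f\mathcal E(f)\ \le\ C\log^2 d\cdot\frac{s}{Lp^2},
$$

where $f$ ranges over the $\Lambda$-stable causal transformers that are smooth of scale $d^3$.

### 5.2 With PE but without Attention Mask

**Theorem 6 (Exponential rate without the mask).** *If $p\ge Cs$ and $L\le\sqrt d$, there is a $C$-stable unmasked transformer, smooth of scale $CL^2\log d$, with $\mathcal E(f)\le Ce^{-cL}$.*

The proof is in Appendix C.4. The prompt does not contain $y_q$, so the gain is unrelated to the label leakage described by Xing et al. (2024).

For a comparison that involves no stability, take $s=1$, a large constant $p$, and scale $CL^2\log d$. Excess risk $d^{-1/2}$ is reached with $O(\log d)$ unmasked layers. By Theorem 2, it requires $d^{\Omega(1)}$ masked layers.

## 6 Conclusions

When an input spans many tokens, a narrow causal transformer cannot restore the structure in a few layers and then proceed as on $E_1$. Among stable models, the optimal excess risk is $\tilde\Theta(s/(Lp^2))$. The mask, which helps to pair tokens in $E_2$, causes this power law in $E_3$.

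Several questions remain. The sharp exponent uses stability, and we do not know whether finite precision could replace it. The matching construction uses heads of dimension $\Theta(p)$, so the exact dependence on head dimension is open. It would also be useful to determine how many chain-of-thought tokens remove the obstruction. Finally, the results concern expressive power. The constructions use position-dependent tokenwise maps, and we do not show that training finds them.

# Appendix

The appendix has three parts:

- Section A: proof of Proposition 1.
- Section B: proofs of the lower bounds.
- Section C: the constructions.

We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product and use three published facts.

**(F1)** (Warren, 1968; Pollack and Roy, 1993.) A family of $M$ real polynomials of degree at most $\Delta$ in $N$ variables realizes at most $(8e\Delta M)^N$ sign patterns in $\{-,0,+\}^M$.

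**(F2)** (Meckes, 2019, Theorem 5.17.) If $O$ is Haar distributed on $SO(d)$ and $g$ is $\lambda$-Lipschitz in Frobenius norm, then $\mathbb P(g(O)\ge\mathbb Eg(O)+t)\le e^{-(d-2)t^2/(24\lambda^2)}$.

**(F3)** (Davidson and Szarek, 2001.) The largest singular value of an $n\times d$ standard Gaussian matrix exceeds $\sqrt d+\sqrt n+t$ with probability at most $e^{-t^2/2}$. If $n\le d$, the smallest is below $\sqrt d-\sqrt n-t$ with probability at most $e^{-t^2/2}$.

## A Capacity of the Last Tokens

**Proof of Proposition 1(a).** Call the last $S$ tokens the suffix and the others the prefix. Freeze the prefix. By the mask, its keys and values in all layers are then constant. For each layer, head and suffix position $t$, put $\pi_{tu}=e^{b_{tu}}/\sum_{u'\le t}e^{b_{tu'}}$ and

$$
\psi_t(q)=\sum_{u\in\text{prefix}}\pi_{tu}e^{q^\top k_u}(v_u,1),\qquad
n_t=\sum_{u\in\text{suffix},\,u\le t}\pi_{tu}e^{q_t^\top k_u}(v_u,1). \tag{2}
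$$

The head output is $n_t+\psi_t(q_t)$ divided by its last coordinate, with that coordinate then dropped. On the suffix, a layer is thus a composition of three maps:

1. Append the queries, keys and values to each state.
2. Append the vectors $n_t$.
3. Compute $h_t^\ell$ from $h_t^{\ell-1}$ and the vectors $q_t,n_t$.

Only the second map mixes tokens, and its formula does not involve the prefix. The others act on each token separately, between spaces of dimension at most $6p$. So do the embedding and the readout.

Hence $f=g_J\circ\cdots\circ g_1$ with $J=3L+2$. Let $Z_j=Dg_{j-1}\cdots Dg_1$ and $\lambda_j=\nabla(g_J\circ\cdots\circ g_{j+1})$, evaluated along the actual computation. The chain rule gives

$$
\nabla^2f=\sum_{j=1}^JZ_j^\top\,\nabla^2(\lambda_j^\top g_j)\,Z_j, \tag{3}
$$

where $\lambda_j$ is held constant in the inner Hessian.

Form a vector $\xi$ as follows. For a tokenwise step, $Dg_j$ and $\nabla^2(\lambda_j^\top g_j)$ are block diagonal, and we list all entries of their $S$ blocks. For a mixing step, we list $\lambda_j$ and the suffix queries, keys and values. In total, $\xi$ has $N\le CSLp^2$ entries.

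Let $\omega(\xi)$ list the numbers $e^{q_t^\top k_u}$ over all layers, heads and suffix pairs. For a mixing step, (2) shows that the entries of $Dg_j$ and $\nabla^2(\lambda_j^\top g_j)$ are fixed polynomials in $(\xi,\omega)$ of degree at most five, and are affine in $\omega$. By (3), $H=\Psi(\xi,\omega(\xi))$ for a polynomial map $\Psi$ of degree at most $CL$ that does not depend on the prompt. Take $\Phi(\xi)=\Psi(\xi,\omega(\xi))$. ∎

**Proof of Proposition 1(b).** We first remove the exponentials. All dimensions above are at most $e^{CR}$. Since $\sum_u\pi_{tu}=1$ and $|q_t^\top k_u|\le R$, every denominator is at least $e^{-R}$. Therefore the first and second partial derivatives of each $g_j$ along the computation are at most $e^{CR}$, and $\|\lambda_j\|\le e^{CLR}$.

Each term of (3) has one factor of norm at most $e^{CLR}$ and at most $2J$ factors of norm at most $e^{CR}$. Changing each entry of $\omega$ by at most $\delta\le1$ changes these factors by at most $\delta e^{CLR}$ and $\delta e^{CR}$, respectively. It thus changes $\Psi$ by at most $\delta e^{CLR}$.

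For $M\ge e^2R$, the degree-$M$ Taylor polynomial of the exponential has error at most $e^{R-M}$ on $[-R,R]$. Substitute it into $\omega$, with $M$ a sufficiently large multiple of $LR$. This gives a fixed polynomial map $\tilde\Phi$ of degree at most $CL^2R$ such that $\|H-\tilde\Phi(\xi)\|_F\le1/d$ for every prompt.

Next, consider the polynomials

$$
\tilde\Phi_{ab}\quad\text{and}\quad\tilde\Phi_{ab}^2-(j/d^2)^2\|\tilde\Phi\|_F^2,\qquad a,b\le d,\quad 1\le j\le d^2 .
$$

By (F1), they have at most $\exp(CN\log(dR))$ sign patterns. Where $\tilde\Phi\ne0$, a pattern confines each entry of $\tilde\Phi/\|\tilde\Phi\|_F$ to an interval of length $d^{-2}$. It therefore determines this matrix to within $1/d$ in Frobenius norm.

Let $\mathcal U$ contain one such normalized matrix for each pattern, and one arbitrary unit matrix for the case $\tilde\Phi=0$. For every prompt, some $U\in\mathcal U$ satisfies $\|\tilde\Phi-\|\tilde\Phi\|_FU\|_F\le\|\tilde\Phi\|_F/d$. Since $\|H-\tilde\Phi\|_F\le1/d$, the triangle inequality gives the claim. ∎

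## B Lower Bounds

### B.1 A Component of the Bayes Predictor

Let $n_0=\lfloor\gamma d\rfloor$ for a small constant $\gamma\le\min(\alpha/3,1/8)$ chosen below. Let $\Pi_0$ project onto the span of $x_1,\dots,x_{n_0}$, and let $\Pi$ project onto $\theta^\perp$. Define

$$
B=\frac{n_0}{d}I-\Pi_0,\qquad \phi_i=y_i\,x_q^\top B\,\Pi x_i\quad(n_0<i\le D).
$$

The matrix $B$ is independent of $\theta$, has trace zero, and has operator norm at most one.

**Lemma 1.** *The $\phi_i$ are orthogonal in $L^2$, with $\mathbb E\phi_i^2\le(1+\sigma^2)d$ and $\mathbb Ef^*\phi_i\ge c_0$ for a constant $c_0>0$.*

**Proof.** Given $\theta$, $B$ and all labels, the vectors $\Pi x_i$ for $i>n_0$ are independent $N(0,\Pi)$, and are independent of $x_q$. This proves the first two claims.

Let $\Sigma_j$ be the posterior covariance after $j$ examples, and let $\tau_j=\mathbb E\operatorname{tr}\Sigma_j$. Then

$$
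\Sigma_0=I/d,\qquad \Sigma_j=\Sigma_{j-1}-\frac{\Sigma_{j-1}x_jx_j^\top\Sigma_{j-1}}{\sigma^2+u_j},\qquad u_j=x_j^\top\Sigma_{j-1}x_j .
$$

Since $\Sigma_{j-1}\preceq I/d$, we have $0\le\tau_{j-1}-\tau_j\le1/d$. In particular,

$$
\mathbb E\|\hat\theta_D-\hat\theta_n\|^2=\tau_n-\tau_D\le(D-n)/d. \tag{4}
$$

Also $\tau_j\ge c_1>0$ for $j\le D$. For $\sigma=0$, this holds because $\tau_j=1-j/d$. For $\sigma>0$, Jensen's inequality gives $\tau_j\ge d^2/\mathbb E\operatorname{tr}\Sigma_j^{-1}\ge(1+\alpha/\sigma^2)^{-1}$.

Put $\rho_i=y_i\theta^\top x_i/\|\theta\|^2$. Averaging over $x_q$ gives

$$
\mathbb Ef^*\phi_i=\mathbb E[y_i\hat\theta_D^\top Bx_i]-\mathbb E[\rho_i\hat\theta_D^\top B\theta].
$$

In the first term, $y_iBx_i$ is a function of the examples, so we may replace $\hat\theta_D$ by $\theta$. That term is then $\mathbb E\theta^\top B\theta=0$.

In the second term, replace $\hat\theta_D$ by the posterior mean $\hat\theta_{-i}$ without example $i$. This costs $O(d^{-1/2})$, by (4) and $\mathbb E\rho_i^2\|\theta\|^2=3+\sigma^2$. Given $\theta$ and the other examples, $\rho_i$ has mean one. Moreover, by exchangeability,

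$$
\mathbb E\hat\theta_{-i}^\top B\theta=\mathbb E\hat\theta_{-i}^\top B\hat\theta_{-i}=\mathbb E\theta^\top B\theta-\mathbb E\operatorname{tr}(B\Sigma_{D-1}).
$$

Therefore $\mathbb Ef^*\phi_i=\mathbb E\operatorname{tr}(B\Sigma_{D-1})+O(d^{-1/2})$.

It remains to bound this trace. We have $x_j^\top\Sigma_jx_j=\sigma^2u_j/(\sigma^2+u_j)$. By concavity, its mean is at most $(1-c_2)\tau_{j-1}$, where $c_2=c_1/(\sigma^2+c_1)$. By (F3), outside an event of probability $e^{-\gamma d/2}$,

$$
\Pi_0\preceq\frac{1}{(1-2\sqrt\gamma)^2d}\sum_{j\le n_0}x_jx_j^\top .
$$

Exchangeability and $\operatorname{tr}(\Pi_0\Sigma_{D-1})\le1$ give

$$
\mathbb E\operatorname{tr}(\Pi_0\Sigma_{D-1})\le\frac{n_0}{d}\cdot\frac{(1-c_2)\tau_{D-2}}{(1-2\sqrt\gamma)^2}+e^{-\gamma d/2}.
$$

Choose $\gamma$ so that $(1-c_2)/(1-2\sqrt\gamma)^2\le1-c_2/2$. Then $\mathbb E\operatorname{tr}(B\Sigma_{D-1})\ge\gamma c_1c_2/2-o(1)$. ∎

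For $1\le m\le D/2$, let $\phi=\sum_{i>D-m}\phi_i$. Lemma 1 and Cauchy–Schwarz, applied to $\mathbb E(f^*-f)\phi$, show that

$$
|\mathbb Ef\phi|\le c_0m/2\quad\Longrightarrow\quad\mathcal E(f)\ge cm/d. \tag{5}
$$

The last $m$ examples and the query occupy $S\le3md/s$ tokens.

**Lemma 2.** *Let $\mathcal U$ be a deterministic set of at most $e^\beta$ matrices of Frobenius norm at most one, with $\beta\ge1$. Then $\mathbb E\max_{U\in\mathcal U}\langle U,B\rangle^2\le C\beta/d$.*

**Proof.** In distribution, $\Pi_0=OPO^\top$ for a fixed projection $P$ and a Haar matrix $O$. The variable $\langle U,B\rangle$ has mean zero and is 2-Lipschitz in $O$. By (F2), the maximum exceeds $t$ with probability at most $\min(1,2e^{\beta-cdt})$. Integrate over $t$. ∎

### B.2 Theorem 1

**Proof.** Fix $i>D-m$, and condition on everything except $x_q$ and $\Pi x_i$. Varying these two vectors changes neither the labels nor $B$. The first and second derivatives of $f$ are bounded, so two Gaussian integrations by parts give

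$$
\mathbb Ef\phi_i=\mathbb E\big[y_i\langle H_i,B\Pi\rangle\big].
$$

Take $\mathcal U$ from Proposition 1(b) for $H_i$, and let $\zeta=\max_{U\in\mathcal U}|\langle U,B\rangle|$. Since $\|B-B\Pi\|_F\le1$ and $\|B\|_F\le\sqrt d$,

$$
|\langle H_i,B\Pi\rangle|\le\|H_i\|_F(\zeta+2)+3/\sqrt d .
$$

Lemma 2 gives $\mathbb E\zeta^2\le CmLp^2\log(dR)/s$. The variables $y_i$ and $\zeta$ are independent. By Cauchy–Schwarz, stability and $p\ge s$,

$$
|\mathbb Ef\phi_i|\le C\Lambda\sqrt{\frac{mLp^2\log(dR)}{sd}} .
$$

Choose $m=\lfloor c_3sd/(\Lambda^2Lp^2\log(dR))\rfloor$ with $c_3$ small. Then the right side is at most $c_0/2$, and $m\le D/2$. The hypothesis of the theorem ensures $m\ge1$. Now apply (5). ∎

### B.3 Theorem 2

**Proof.** Let $m=\lfloor c_4sd/Q\rfloor$ with $c_4$ small, so that $1\le m\le D/2$. Take the first $D-m$ examples as the prefix. Each prefix defines a function $f(\text{prefix},\cdot)$ of the suffix. We first show that these functions have a uniform $1/d$-net of size at most $e^{SQ}$.

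Suppose that for two prefixes, all corresponding functions $\psi_t$ in (2) differ by at most $\delta$ in each coordinate on the ball $\|q\|^2\le R$. Both computations have denominators at least $e^{-R}$. On admissible queries, keys and values, the expressions in (2) are bounded by $e^{CR}$ and are $e^{CR}$-Lipschitz. So one layer turns a discrepancy $\epsilon$ between the suffix states into at most $e^{CR}(\epsilon+\delta)$. For a suitable $\delta=e^{-CLR}$, the predictions differ by at most $1/d$ on every suffix.

Truncate the exponentials in $\psi_t$ at a degree $M=O(LR)$ that gives error at most $\delta/4$. As a polynomial in $q/\sqrt R$, each coordinate has at most $(M+1)^\nu$ coefficients, each bounded by $e^RR^M$. Round them to multiples of $\delta/(2(M+1)^\nu)$. Prefixes with equal rounded coefficients satisfy the preceding condition.

Each rounded coefficient has at most $e^{C\nu M^2}$ values, and there are at most $2pSL$ coordinates. The logarithm of the number of classes is thus at most $C\nu pSL(M+1)^{\nu+2}\le SQ$. One representative per class gives the net.

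Let $g$ be the representative of the realized prefix. For any fixed function $g'$ of the suffix, define

$$
\Gamma(g',\theta)=\mathbb E\Big[g'\sum_{i>D-m}y_i\,x_q(\Pi x_i)^\top\ \Big|\ \theta\Big].
$$

The prefix and suffix are independent given $\theta$, so $\mathbb Eg\phi=\mathbb E\langle\Gamma(g,\theta),B\rangle$.

For a fixed prefix, the function $f_0=x_q^\top\hat\theta_{D-m}$ has $\Gamma(f_0,\theta)=0$. For a matrix $U$ of unit Frobenius norm, the second moment of $\sum_{i>D-m}y_ix_q^\top U\Pi x_i$ given $\theta$ is at most $m(\|\theta\|^2+\sigma^2)$. Hence

$$
\|\Gamma(g,\theta)\|_F^2\le m(\|\theta\|^2+\sigma^2)\,\mathbb E[(g-f_0)^2\mid\theta,\text{prefix}].
$$

Conditionally on $\theta$, apply Lemma 2 to the normalized nonzero matrices $\Gamma(g',\theta)$, with $g'$ in the net. Cauchy–Schwarz yields

$$
|\mathbb Eg\phi|\le C\sqrt{mSQ/d}\ \|g-f_0\|_{L^2}.
$$

If $\mathcal E(f)>m/d$, we are done. Otherwise, (4) gives $\|g-f_0\|_{L^2}\le3\sqrt{m/d}$. Since $SQ\le3c_4d^2$ and $|f-g|\le1/d$,

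$$
|\mathbb Ef\phi|\le C\sqrt{c_4}\,m+C\sqrt{m/d}\le c_0m/2 .
$$

Now apply (5). ∎

### B.4 Theorem 3

Use all $D$ examples in (1), and put $a=A^{-1}y$. Differentiation gives, for $f^*$,

$$
H_i=\frac{a_i}{d}\,Y-\frac1dX^\top A^{-1}e_i\,\hat\theta_D^\top,\qquad Y=I-X^\top A^{-1}X/d. \tag{6}
$$

We have $\mathbb E[a_i^2\mid X]=(A^{-1})_{ii}$, $\|Y\|_F^2\le d$, $\|X^\top A^{-1}e_i\|^2\le d(A^{-1})_{ii}$ and $\mathbb E[\|\hat\theta_D\|^2\mid X]\le1$. Thus $\mathbb E\|H_i\|_F^2\le4\,\mathbb E(A^{-1})_{ii}/d$. The last expectation is at most $\sigma^{-2}$ if $\sigma>0$, and equals $d/(d-D-1)$ if $\sigma=0$. So $f^*$ is $C$-stable.

**Proof of Theorem 3.** The ReLU case reduces to the $C^2$ case. Go through the finitely many units at all positions. Whenever a preactivation is not identically zero on the current open set, shrink the set so that its sign is constant. On the final set, every unit can be replaced by a linear map.

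Apply Proposition 1(a) to $H_D$, with $S=2d/s+1$. The set

$$
\mathcal M=\{t_1\Phi(\xi)+t_2I+uv^\top:\ \xi\in\mathbb R^N,\ t_1,t_2\in\mathbb R,\ u,v\in\mathbb R^d\}
$$

is a smooth image of $\mathbb R^{N+2d+2}$, so its Hausdorff dimension is at most $N+2d+2$.

Two gradient steps give $w=2\eta X^\top y-\eta^2X^\top XX^\top y$. Then $H_D$ equals $-\eta^2y_DX^\top X$ plus a multiple of $I$ and a matrix of rank at most one. Wherever $y_D\ne0$, it follows that $X^\top X\in\mathcal M$.

Let $r=\min(D,d)$. The leading $r\times r$ block of $X^\top X$ is a submersion into the symmetric matrices wherever the first $r$ columns of $X$ are independent. As $X$ ranges over an open set, $X^\top X$ therefore fills a set of dimension at least $r(r+1)/2$.

For $f^*$, (6) shows that $Y\in\mathcal M$ wherever $a_D\ne0$. If $\sigma>0$, then $Y=(I+X^\top X/(d\sigma^2))^{-1}$ is a diffeomorphic image of $X^\top X$. If $\sigma=0$, then $Y$ is the projection onto $\ker X$, and it fills an open subset of a Grassmannian of dimension $D(d-D)$.

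In every case, $N+2d+2\ge cd^2$. Since $N\le C(d/s)Lp^2$, the lower bound follows.

For one step, use zero queries and biases in $\{0,-\infty\}$, and regard $x_q$ as input $D+1$. In layer one, the token of $x_{i+1}^{(j)}$ copies $x_i^{(j)}$ and $y_i$ and multiplies them. In layer two, query token $j$ averages these products over $i$ and takes the inner product with $x_q^{(j)}$. In layer three, the last token averages over $j$ and rescales, which gives $\eta x_q^\top X^\top y$. ∎

### B.5 Theorem 4

**Proof.** We may assume $Lp^2\le sd$, since otherwise the bound is trivial. Apply Proposition 1(b) to $H=\nabla_{x_q}^2f$ with $S=d/s$, so that $\log|\mathcal U|\le\beta:=C(d/s)Lp^2\log(dR)$.

Gaussian integration by parts gives $\mathbb Efy_q=\mathbb E\langle H,W\rangle/d$. Each $\langle U,W\rangle$ is standard normal, so $\zeta=\max_{U\in\mathcal U}|\langle U,W\rangle|$ satisfies $\mathbb E\zeta^2\le C\beta$. Moreover,

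$$
|\langle H,W\rangle|\le\|H\|_F\,\zeta+(3+\|H\|_F)\|W\|_F/d .
$$

Cauchy–Schwarz gives $|\mathbb Efy_q|\le C\Lambda\sqrt\beta/d$. Finally, $\mathbb E(f-y_q)^2\ge\mathbb Ey_q^2-2\mathbb Efy_q$ and $\mathbb Ey_q^2=1+1/d$. ∎

## C Constructions

### C.1 A Stable Iteration

Use the first $n\in[D/2,D]$ examples in (1). By (F3) and Gaussian tail bounds, there is a constant $\kappa>1$ such that the event

$$
\mathcal G=\{\kappa^{-1}I\preceq A\preceq\kappa I,\ \text{ all prompt entries lie in }(-d,d)\}
$$

has probability at least $1-e^{-cd}$. Starting from $a^0=0$, define

$$
w^j=X^\top a^j/d,\qquad a^{j+1}=a^j+\kappa^{-1}(y-Xw^j-\sigma^2a^j). \tag{7}
$$

A *clip at level $V\ge1$* is a smooth function that is the identity on $[-V,V]$, is bounded by $2V$, and has its first four derivatives bounded by an absolute constant. Let $f_K$ be $x_q^\top w^K$, computed after clipping every prompt entry at level $d$.

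**Lemma 3.** *For $1\le K\le\sqrt d$, the predictor $f_K$ is $C$-stable, and $\mathcal E(f_K)\le C(D-n)/d+Ce^{-cK}$.*

**Proof.** The function $f_K$ and its second derivatives are bounded by $d^{CK}$, and $\mathbb E(f^*)^4\le C$ by Jensen's inequality. So the complement of $\mathcal G$ contributes at most $e^{-cd}$ to the risk and to each $\mathbb E\|H_i\|_F^2$.

On $\mathcal G$, we have $a^j=(I-(I-A/\kappa)^j)A^{-1}y$ and $\|X\|\le\sqrt{\kappa d}$. Hence $\|a^j\|\le\kappa\|y\|$ and $\|w^K-\hat\theta_n\|\le Ce^{-cK}\|y\|/\sqrt d$. Together with (4), this gives the risk bound.

For stability, differentiate on $\mathcal G$ in a direction $\dot X$ with $\|\dot X\|_F=1$. Then $\|\dot A\|\le C/\sqrt d$ and

$$
\dot a^{j+1}=(I-A/\kappa)\dot a^j-\dot Aa^j/\kappa .
$$

Summing a geometric series gives $\|\dot a^K\|\le C\|y\|/\sqrt d$, and so $\|\dot w^K\|\le C\|y\|/d$. The Jacobian of $X\mapsto w^K$ has $d$ rows. Thus $\sum_{i\le n}\|H_i\|_F^2\le C\|y\|^2/d$ on $\mathcal G$, and the right side has mean at most $C$. By exchangeability, $\mathbb E[\|H_i\|_F^2\mathbf 1_{\mathcal G}]\le C/n$ for each $i\le n$. For $i>n$, we have $H_i=0$. ∎

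### C.2 Selecting Tokens with Softmax

A *program* is a network like the one in Section 3, with clipped prompt entries and one head per layer, of the form

$$
o_t=\sum_{u:\ \mathrm{tag}(u)=\mathrm{addr}(t)}(q_t^\top k_u)\,v_u. \tag{8}
$$

Tags and addresses are integers in $[1,T]$ that depend only on the layer and position. In a causal program, the sum is restricted to $u\le t$. Each sum must be nonempty, so an idle token addresses its own tag and ignores the result. The tokenwise maps are polynomials of degree at most two with bounded coefficients. Taking $q_t^\top k_u=1$ lets a token copy or sum selected values.

**Lemma 4.** *Suppose a program has depth $L\le d^2$, width $p_0\le d^2$, and all intermediate quantities bounded by $d^{CL}$. There is a two-head transformer with the same depth and mask, width $O(p_0)$, and smooth of scale $CL^2\log d$, whose output is uniformly within $d^{-2}e^{-L}$ of that of the program. The same bound holds for all first and second partial derivatives.*

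**Proof.** Let $V=d^{CL}$ bound the intermediate quantities. Clip the inputs of each tokenwise map at level $V$. This leaves the output unchanged, and bounds these maps and their first four derivatives by $V^C$.

Replace each head by two softmax heads with biases

$$
b_{tu}=(\mathrm{addr}(t)-\mathrm{tag}(u))^2\log\eta,\qquad 0<\eta<1 .
$$

Expanding the square writes this as an inner product in dimension three. The first head has zero queries and values $(k_u,v_u)$, and returns $(\bar k,\bar v)$. The second has queries $\sqrt\delta q_t$, keys $\sqrt\delta k_u$ and values $v_u$, and returns $\mu(\delta)$. Note that $\mu(0)=\bar v$. If (8) has $N_t$ terms, we use in its place

$$
N_t\Big[\frac{\mu(\delta)-\bar v}{\delta}+(q_t^\top\bar k)\bar v\Big]
=N_t\Big[\int_0^1\mu'(\tau\delta)\,d\tau+(q_t^\top\bar k)\bar v\Big]. \tag{9}
$$

The weights $e^{b_{tu}}$ are polynomials in $\eta$, and at least one equals one. For $0\le\eta\le1$ and $0\le\delta\le V^{-C}$, all denominators are therefore at least $1/e$. On this range, the right side of (9) is smooth in $(q,k,v,\delta,\eta)$, with derivatives up to order three bounded by a fixed power of $V$. At $\delta=\eta=0$, the derivative $\mu'(0)$ is the covariance of $q_t^\top k_u$ and $v_u$ over the selected tokens, so (9) equals (8).

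By the chain rule, the network output has derivatives up to order three, jointly in the prompt and $(\delta,\eta)$, bounded by $V^{CL}$. Choose $\delta=\eta=V^{-C'L}$ with $C'$ large. The mean value theorem gives the stated approximation.

Finally, clip the inputs of the left side of (9) at a level $V^C$ that they never reach. All tokenwise maps then have Lipschitz constants and second derivatives at most $V^{CL}=e^{O(L^2\log d)}$. The new queries and keys have norm at most one. ∎

The error in each $H_i$ is at most $1/d$ in Frobenius norm. Lemma 4 thus preserves both conclusions of Lemma 3 when $K\le L$. It remains to write programs for $f_K$.

### C.3 Theorem 5

**Proof.** Let $\mathcal N=Lp^2/s\le d$. Choose $K=\lceil C\log\mathcal N\rceil$ so that the term $e^{-cK}$ in Lemma 3 is at most $1/\mathcal N$. The assumptions $L\ge C\log p$ and $p\ge Cs$ let us arrange $L\ge26K$. Put

$$
m=\lceil C_1K^2d/\mathcal N\rceil,\qquad n=D-m,
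$$

where $C_1$ is chosen below. If $m>D/2$, the predictor $f=0$ already satisfies the claim. Otherwise, Lemma 3 gives $\mathcal E(f_K)\le CK^2/\mathcal N$, as required.

*Blocks.* Let $r$ be the largest multiple of $s$ not exceeding $p/C_2$. The program will have width $O(r)$, so a large constant $C_2$ makes the transformer fit in width $p$. Partition the rows of $X$ into consecutive blocks $I$ of size $r$, and its columns into consecutive blocks $J$ of size $r$, padding the final blocks with zeros. There are at most $Cd/r$ blocks of each kind.

In the first layer, the last token of each slice $x_{i,J}$ collects that slice, by summing values placed in disjoint coordinates. The same layer collects each query slice $x_{q,J}$ at its last token, and each label block $y_I$ at its last label token.

*Workspace.* Among the tokens of the last $m$ examples, choose $2K$ consecutive segments, one for each matrix-vector product in (7). Each segment consists of $M$ *workers* followed by $M$ *holders*, where

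$$
M=\Big\lfloor\frac{md}{4Ks}\Big\rfloor\ \ge\ \frac{C_1Kd^2}{8Lp^2}\ \ge\ \frac{C_1d}{8s}.
$$

For large $C_1$, each block of the result can have its own holder.

*One product.* To compute $Xw$, distribute the pairs $(I,J)$ evenly among the workers. Each receives at most $1+CL/(C_1K)$ pairs. All workers process one pair in three layers:

1. The worker copies $w_J$ from its holder in the previous segment. For the first product, it uses $w^0=0$.
2. It applies (8) with query $w_J$ to the tokens storing $x_{i,J}$ for $i\in I$. These have tag $(I,J)$ and key $x_{i,J}$. Their value is the basis vector indexing $i$ within $I$. The result is $X_{IJ}w_J$.
3. The holder of block $I$ adds the results of all workers currently assigned to $I$ to its running sum.

In two further layers, the holder copies $y_I$ and the previous $a_I$, and performs the update (7). The product $X^\top a$ is computed in the same way, with query $a_I$ and with keys and values exchanged.

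*Output.* The token storing $x_{q,J}$ copies $w^K_J$ and takes the inner product. The last token sums over $J$.

No token reads from a later position, so the program is causal. All intermediate quantities are at most $d^{CK}$. The depth is at most

$$
3+2K\Big(5+\frac{3CL}{C_1K}\Big)\le13K+\frac{6CL}{C_1}\le L
$$

for large $C_1$. Add idle layers if needed, and apply Lemma 4. ∎

### C.4 Theorem 6

**Proof.** For $L<5$, take $f=0$. Otherwise, let $n=D$ and $K=\lfloor(L-1)/4\rfloor$. Label token $i$ stores the coordinate $a_i$, and query token $j$ stores the piece $w^{(j)}$. One step of (7) takes four layers of width $O(s)$:

1. The token of $x_i^{(j)}$ copies $w^{(j)}$ and forms their inner product.
2. Label token $i$ sums these over $j$ and updates $a_i$.
3. The token of $x_i^{(j)}$ copies $a_i$.
4. Query token $j$ sums $a_ix_i^{(j)}/d$ over $i$.

A final layer sums the inner products of $x_q^{(j)}$ and $w^{(j)}$. This program computes $f_K$, and Lemmas 3 and 4 complete the proof. ∎
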